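# Convexity in the Kernel without a Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Micchelli and Pontil showed that the minimum of a regularization functional is convex in the kernel whenever the loss is convex. We determine how far this hypothesis can be weakened. For a nonnegative lower semi-continuous loss with any number of outputs, the minimum is convex on the positive definite matrices if and only if the loss satisfies Jensen's inequality up to contractions of the outputs. This condition yields kernel learning criteria which convex losses cannot even approximate. We construct a continuous loss on two examples whose criterion is convex, but is not within any constant factor of the criterion of a convex single-output loss. We also show that a multi-class discriminant constraint has a convex criterion, and that on kernel matrices of condition number at most $\kappa$ every convex constraint, with any number of outputs, misses it by a factor of order at least $(\log\log\kappa)^2$. This order is attained in the smallest case.

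## 1. Introduction

Suppose that $n$ functions are to be learned from $m$ examples by regularization in a common reproducing kernel Hilbert space. Let $K$ be the kernel matrix on the inputs, assumed positive definite, and collect the values of the functions in an $m\times n$ matrix $V$. The least sum of squared norms compatible with these values is $\|V\|_K^2:=\operatorname{tr}(V^\top K^{-1}V)$. Hence, for a loss $Q$ and a parameter $\mu>0$, the optimal value of the regularization problem is

$$Q_\mu(K):=\min\{Q(V)+\mu\|V\|_K^2: V\in\mathbb R^{m\times n}\}. \tag{1}$$

We call $Q_\mu$ the *criterion* of $Q$.

Micchelli and Pontil (2005), working with $n=1$, select the kernel by minimizing this criterion over a convex set. Their existence and sparsity theorems hold for every continuous loss. Their Proposition 13, which makes kernel selection a convex problem, also assumes that $Q$ is convex. We ask how much of this assumption is needed.

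Some weakening is trivially possible, since $Q(v)$ and $\min\{Q(v),Q(-v)\}$ have the same criterion. The real question is whether some convex criterion comes from *no* convex loss and, if so, how far it can be from all those that do.

In Section 2 we find a necessary and sufficient condition on $Q$ for $Q_\mu$ to be convex on the whole positive definite cone. For nontrivial continuous scalar losses summed over arbitrarily many examples, it reduces to convexity. In general it does not, and we give an example with $m=2$, $n=1$ which no convex single-output loss approximates within a constant factor. In Section 3 we study hard constraints. With one output, every convex criterion of this kind comes from a convex constraint. With two outputs this fails, and we prove the $(\log\log\kappa)^2$ lower bound. Section 4 discusses earlier work, and the appendix contains the matching upper bound.

## 2. Losses with a Convex Criterion

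We write $\mathcal L_+(\mathbb R^m)$ for the positive definite $m\times m$ matrices, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. A *contraction* is a matrix of operator norm at most one. A *loss with $n$ outputs* is a lower semi-continuous function $Q:\mathbb R^{m\times n}\to[0,\infty]$ which is not identically infinite. The minimum in (1) is then finite and attained. Since $Q_\mu(K)=Q_1(K/\mu)$, the convexity of $Q_\mu$ on $\mathcal L_+(\mathbb R^m)$ does not depend on $\mu$.

**Lemma 1** *If $Q_1$ is convex on $\mathcal L_+(\mathbb R^m)$ then it is continuously differentiable, and $\nabla Q_1(K)=-CC^\top$, where $C=K^{-1}V$ and $V$ is any minimizer in (1).*

PROOF. The smooth function $K'\mapsto Q(V)+\|V\|_{K'}^2$ lies above $Q_1$ and touches it at $K$. Every subgradient of $Q_1$ at $K$ therefore equals the gradient of this function, which is $-CC^\top$. A finite convex function on an open convex set with a unique subgradient at each point is continuously differentiable (Rockafellar, 1970, Section 25). □

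Our first result is the characterization.

**Theorem 2** *The criterion of a loss $Q$ with $n$ outputs is convex on $\mathcal L_+(\mathbb R^m)$ if and only if, for all $V_0,V_1\in\mathbb R^{m\times n}$ and all $\theta_0,\theta_1>0$ with $\theta_0+\theta_1=1$, there are $n\times n$ contractions $R_0,R_1$ such that*

$$Q(\theta_0V_0R_0+\theta_1V_1R_1)\le\theta_0Q(V_0)+\theta_1Q(V_1). \tag{2}$$

PROOF. We take $\mu=1$. Assume (2), let $V_i$ be a minimizer in (1) at $K_i$, and put $K=\theta_0K_0+\theta_1K_1$. The function

$$\|V\|_K^2=\max_C\{2(C,V)-\operatorname{tr}(C^\top KC)\}$$

is jointly convex in $V$ and $K$, and $\|V_iR_i\|_{K_i}\le\|V_i\|_{K_i}$. Thus the argument $V$ on the left of (2) satisfies $\|V\|_K^2\le\sum_i\theta_i\|V_i\|_{K_i}^2$. Adding this inequality to (2) proves convexity.

Conversely, let $Q_1$ be convex. We may assume that $q:=\sum_i\theta_iQ(V_i)$ is finite. On pairs of positive definite matrices we define

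$$\Psi(K_0,K_1):=Q_1(K_0+K_1)-\sum_i\theta_i^2\|V_i\|_{K_i}^2,\qquad B(K_0,K_1):=\sum_i\operatorname{tr}(K_i+K_i^{-1}).$$

By convexity and (1),

$$Q_1(K_0+K_1)\le\sum_i\theta_iQ_1(K_i/\theta_i)\le q+\sum_i\theta_i^2\|V_i\|_{K_i}^2,$$

so $\Psi\le q$. The sublevel sets of $B$ are compact. Hence, for each $\varepsilon>0$, the function $\Psi-\varepsilon B$ has a maximizer $(K_0,K_1)$, at which we denote the value of $B$ by $B_\varepsilon$. Comparison with any fixed pair $(K_0',K_1')$ gives

$$\varepsilon B_\varepsilon\le\sup\Psi-\Psi(K_0',K_1')+\varepsilon B(K_0',K_1'),$$

and consequently $\varepsilon B_\varepsilon\to0$ as $\varepsilon\to0$.

Let $V$ be a minimizer in (1) at $K=K_0+K_1$. Put $C=K^{-1}V$ and $W_i=K_iC$, so that $V=W_0+W_1$. Using Lemma 1, we set the gradient of $\Psi-\varepsilon B$ in $K_i$ to zero and multiply by $K_i$ on both sides. The result is

$$W_iW_i^\top+\varepsilon K_i^2=\theta_i^2V_iV_i^\top+\varepsilon I,\qquad i=0,1. \tag{3}$$

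Multiply (3) by $K_i^{-1}$, take traces and sum over $i$. Since $\sum_i\|W_i\|_{K_i}^2=\|V\|_K^2$, we obtain

$$Q(W_0+W_1)=Q_1(K)-\|V\|_K^2=\Psi(K_0,K_1)+\varepsilon\sum_i\operatorname{tr}(K_i-K_i^{-1})\le q+\varepsilon B_\varepsilon .$$

By (3), the matrices $W_i$ stay bounded as $\varepsilon\to0$. Their limits along a subsequence satisfy $W_iW_i^\top\preceq\theta_i^2V_iV_i^\top$ and, by lower semi-continuity, $Q(W_0+W_1)\le q$. The map $\theta_iV_i^\top u\mapsto W_i^\top u$ is therefore well defined and does not increase norms. Extended by zero on the orthogonal complement of its domain, it is a contraction $R_i^\top$ with $W_i=\theta_iV_iR_i$. □

For $n=1$, condition (2) reads

$$\min\{Q(\alpha v_0+\beta v_1):|\alpha|\le\theta_0,\ |\beta|\le\theta_1\}\le\theta_0Q(v_0)+\theta_1Q(v_1). \tag{4}$$

Convexity asks for this inequality at one vertex of a parallelogram, whereas (4) accepts any of its points. For the customary losses this freedom brings nothing.

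**Corollary 3** *Let $L:\mathbb R\times\mathcal Y\to[0,\infty)$ be continuous in its first argument, and suppose that $L(\cdot,y_0)$ is not minimized at $0$ for some label $y_0$. If $Q(v)=\sum_{j\le m}L(v_j,y_j)$ has a convex criterion on $\mathcal L_+(\mathbb R^m)$ for every $m$ and every choice of labels, then each $L(\cdot,y)$ is convex.*

PROOF. Put $\ell_0=L(\cdot,y_0)$. In a nonempty sublevel set of $\ell_0$ which excludes $0$, choose $z$ of least modulus. Then $\ell_0(s)>\ell_0(z)$ for $|s|<|z|$, and so $\ell_0(-z)\ge\ell_0(z)$. Equality would violate (4) for the vectors $(z,z)$ and $(z,-z)$ with equal weights, because $|\alpha+\beta|+|\alpha-\beta|\le1$ in that case. Thus $z$ is the only minimizer of $\ell_0$ on $[-|z|,|z|]$.

Now let $\ell=L(\cdot,y)$ and apply (4) to $(z,\dots,z,a)$ and $(z,\dots,z,b)$, with $k$ labels $y_0$ followed by the label $y$. We get $|\alpha_k|\le\theta_0$ and $|\beta_k|\le\theta_1$ such that

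$$k\big[\ell_0((\alpha_k+\beta_k)z)-\ell_0(z)\big]+\ell(\alpha_ka+\beta_kb)\le\theta_0\ell(a)+\theta_1\ell(b).$$

Both terms on the left are nonnegative. Hence $\alpha_k+\beta_k\to1$, which forces $(\alpha_k,\beta_k)\to(\theta_0,\theta_1)$. Dropping the first term and passing to the limit proves the claim. □

In regression, two Gaussian kernels already detect the failure.

**Proposition 4** *Let $\ell:\mathbb R\to[0,\infty)$ be continuous and not convex, with $\ell^{-1}(0)=\{0\}$, and let $\omega_0\ne\omega_1$ be positive. There are $\mu>0$ and data with distinct real inputs such that, for $Q(v)=\sum_j\ell(y_j-v_j)$, the criterion is larger at the average of the kernels $e^{-\omega_0(x-t)^2}$ and $e^{-\omega_1(x-t)^2}$ than at either of them.*

PROOF. Choose $r,\delta$ with $2\ell(r)>\ell(r-\delta)+\ell(r+\delta)$. Put $k_\lambda=(1-\lambda)e^{-\omega_0}+\lambda e^{-\omega_1}$ and define $z$ by $(k_1-k_{1/2})z=\delta$. Take $q$ copies of each of the examples $(0,z)$ and $(T,-z)$, together with $(1,r+k_{1/2}z)$ and $(T+1,r-k_{1/2}z)$. The formula $Q_\mu(K)=\min_u\{Q(K^{1/2}u)+\mu\|u\|^2\}$ extends the criterion continuously to singular matrices, so repeated inputs may be separated at the end.

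Let $T\to\infty$ and then $q\to\infty$. The criterion at the mixture with weight $\lambda$ tends to

$$2\mu z^2+\sum_{\pm}\min_{s\in\mathbb R}\Big\{\ell\big(r\pm(2\lambda-1)\delta-s\big)+\frac{\mu s^2}{1-k_\lambda^2}\Big\}.$$

As $\mu\to\infty$, the sum tends to $2\ell(r)$ for $\lambda=\frac12$ and to $\ell(r-\delta)+\ell(r+\delta)$ for $\lambda=0,1$. It suffices to choose $\mu$, then $q$, then $T$ large. □

These two facts might suggest that every convex criterion comes from a convex loss. The next example shows otherwise. Define $Q:\mathbb R^2\to(0,1]$ by $Q(a,b)=1$ for $a\le0$ and

$$Q(a,b)=\min\Big\{1,\ \max\Big\{\frac1{1+a},\ \Big(\frac ba\Big)^{1/3}\Big\}\Big\},\qquad a>0, \tag{5}$$

where the cube root is the real one. This function is continuous.

**Theorem 5** *For every $\mu>0$, the loss (5) has a convex criterion on $\mathcal L_+(\mathbb R^2)$. There is no convex loss $\tilde Q:\mathbb R^2\to[0,\infty]$ and constant $D\ge1$ such that $Q_\mu\le\tilde Q_\mu\le DQ_\mu$ on $\mathcal L_+(\mathbb R^2)$.*

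PROOF. For $0<t<1$, the set $\{Q\le t\}$ is the wedge given by $a\ge1/t-1$ and $b\le t^3a$. Its vertex is $(1-t)\gamma(t)$, where $\gamma(t):=(1/t,t^2)$.

We verify (4). Put $t_i=Q(v_i)$. All sublevel sets are convex, so we may assume $t_0<t_1$. After multiplying $v_i$ by a number in $[0,1]$, we have $v_i=(1-t_i)\gamma(t_i)-(0,\eta_i)$ with $\eta_i\ge0$. Since $Q$ is non-decreasing in $b$, it is enough to treat $\eta_i=0$.

For $t\in[t_0,t_1]$ write $\gamma(t)=\alpha(t)\gamma(t_0)+\beta(t)\gamma(t_1)$. The coefficients are nonnegative, because the slope $t^3$ of $\gamma(t)$ increases with $t$. They inherit the equation $\gamma''=2\gamma/t^2$ and are therefore convex in $t$. At $t=\theta_0t_0+\theta_1t_1$ this gives $\alpha\le\theta_0$ and $\beta\le\theta_1$. The first coordinate of $\alpha v_0+\beta v_1$ is $1/t-\alpha-\beta\ge1/t-1$. Moreover,

$$\alpha v_0+\beta v_1=(1-t_1)\gamma(t)+\alpha(t_1-t_0)\gamma(t_0)$$

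has slope at most $t^3$. Hence $Q(\alpha v_0+\beta v_1)\le t$, as required.

Suppose now that $\tilde Q$ and $D$ exist, and take $\mu=1$. Fix $w\in\mathbb R^2$ and $\delta>0$. For $K=ww^\top/\delta+\varepsilon I$ we have

$$\|v\|_K^2=\min_s\{\delta s^2+\|v-sw\|^2/\varepsilon\}.$$

Letting $\varepsilon\to0$ and using lower semi-continuity, we obtain

$$\min_s\{Q(sw)+\delta s^2\}\le\min_s\{\tilde Q(sw)+\delta s^2\}\le D\min_s\{Q(sw)+\delta s^2\}. \tag{6}$$

As $\delta\to0$, the first inequality gives $\tilde Q(w)\ge\inf_sQ(sw)$. In particular,

$$\tilde Q\ge1\ \text{ on the line } a=0,\qquad \tilde Q(a,b)\ge\min\{1,(b/a)^{1/3}\}\ \text{ for } a,b>0. \tag{7}$$

Let $0<t\le T:=1/(4D)$. The second inequality in (6), with $w=(1-t)\gamma(t)$ and $\delta=t$, gives a point $w_t=(a_t,t^3a_t)$ with $\tilde Q(w_t)\le2Dt$ and $|a_t|\le\sqrt{2D}/t$. All these points lie in the convex set $\{\tilde Q\le\frac12\}$, which misses the line $a=0$. Thus the $a_t$ have a common sign. We may take it to be positive, replacing $\tilde Q(v)$ by $\tilde Q(-v)$ if necessary.

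At the point $(a,b)=(1-t)w_t+tw_T$, convexity gives $\tilde Q\le(2D+1)t$. On the other hand, $0<a\le\sqrt{2D}/t$ and $b\ge tT^3a_T$, so (7) bounds $\tilde Q(a,b)$ from below by a fixed positive multiple of $t^{2/3}$. This is a contradiction for small $t$. □

## 3. Minimal Norm Problems

For a nonempty closed set $Z\subseteq\mathbb R^{m\times n}$ we put

$$\rho_Z(K):=\min\{\|V\|_K^2:V\in Z\}.$$

This is the criterion, with $\mu=1$, of the loss which is zero on $Z$ and infinite elsewhere. Minimal norm interpolation and the hard margin support vector machine are examples. For one output, non-convex constraints produce no new convex criteria.

**Proposition 6** *If $Z\subseteq\mathbb R^m$ is nonempty and closed, and $\rho_Z$ is convex on $\mathcal L_+(\mathbb R^m)$, then $\rho_Z=\rho_{\tilde Z}$ for some closed convex set $\tilde Z\subseteq\mathbb R^m$.*

PROOF. We may assume $0\notin Z$. By Lemma 1, the matrix $vv^\top$ formed from a minimizer $v$ is a well-defined continuous function of $K$. The map $v\mapsto vv^\top$ on $\mathbb R^m\setminus\{0\}$ is a double covering of its image, and $\mathcal L_+(\mathbb R^m)$ is simply connected. Hence there is a continuous map $K\mapsto v_K$ such that $v_K$ or $-v_K$ is a minimizer. Put $c_K=K^{-1}v_K$.

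For $w\in Z$ and $0<\theta<1$, condition (4) provides a point $\alpha v_K+\beta w\in Z$ with $|\alpha|\le1-\theta$ and $|\beta|\le\theta$. Therefore

$$\rho_Z(K)\le(1-\theta)^2\rho_Z(K)+2\theta(1-\theta)|(c_K,w)|+\theta^2\|w\|_K^2 .$$

Comparing first order terms as $\theta\to0$ gives $|(c_K,w)|\ge\rho_Z(K)>0$. The continuous function $K'\mapsto(c_K,v_{K'})$ thus never vanishes. It is positive at $K'=K$, so it is everywhere at least $\rho_Z(K)$.

Let $\tilde Z$ be the closed convex hull of all the $v_{K'}$. Each $w\in\tilde Z$ satisfies $\rho_Z(K)\le(c_K,w)\le\rho_Z(K)^{1/2}\|w\|_K$, with equality at $w=v_K$. □

We now turn to several outputs. Let $A$ be a symmetric $m\times m$ matrix with exactly $n$ positive eigenvalues, and define

$$\nu(V):=\max\{0,\lambda_{\min}(V^\top AV)\}^{1/2},\qquad Z_A:=\{V\in\mathbb R^{m\times n}:V^\top AV\succeq I\},\qquad \rho_A:=\rho_{Z_A}.$$

Such matrices arise in discriminant analysis with $n+1$ classes. Let $(v,Av)$ be the between-class sum of squares of $v$ minus a positive multiple of its within-class sum of squares. Then $A$ has $n$ positive and $m-n-1$ negative eigenvalues, and the constraint asks every unit combination of the $n$ learned functions to discriminate with a margin.

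**Proposition 7** *The criterion $\rho_A$ and the criterion of the continuous loss $\max\{0,1-\nu(V)\}$ are convex on $\mathcal L_+(\mathbb R^m)$. If $\lambda_1,\dots,\lambda_n$ are the positive eigenvalues of $K^{1/2}AK^{1/2}$, then $\rho_A(K)=\sum_i1/\lambda_i$, and this value is attained at some $V$ with $V^\top AV=I$.*

PROOF. If $\nu(V)>0$, the form of $A$ is nonpositive on the $A$-orthogonal complement of the range of $V$, since $A$ has only $n$ positive eigenvalues. This means that

$$A\preceq AV(V^\top AV)^{-1}V^\top A\preceq\nu(V)^{-2}AVV^\top A. \tag{8}$$

Let $\nu_i=\nu(V_i)>0$ and $M=V_0^\top AV_1$. By (8), $M^\top M\succeq\nu_0^2\nu_1^2I$. The polar decomposition gives an orthogonal $R$ for which $MR$ is symmetric and $MR\succeq\nu_0\nu_1I$. Expanding the quadratic form, we find

$$\nu(\theta_0V_0+\theta_1V_1R)\ge\theta_0\nu_0+\theta_1\nu_1 .$$

If one of the $\nu_i$ vanishes, say $\nu_1$, the same holds with $R=0$. Both losses are convex non-increasing functions of $\nu$, so they satisfy (2).

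Let $u_i$ be orthonormal eigenvectors for the $\lambda_i$. The matrix with columns $K^{1/2}u_i/\sqrt{\lambda_i}$ satisfies $V^\top AV=I$ and has the stated value. For any $V\in Z_A$, the square matrix $Y$ with rows $\sqrt{\lambda_i}\,u_i^\top K^{-1/2}V$ satisfies $Y^\top Y\succeq V^\top AV\succeq I$. Its rows thus have norm at least one, whence $\|V\|_K^2\ge\sum_i1/\lambda_i$. □

Let $D_A(\kappa)$ be the infimum of all $D$ for which there are an integer $N$ and a closed convex set $\tilde Z\subseteq\mathbb R^{m\times N}$ such that

$$\rho_A(K)\le\rho_{\tilde Z}(K)\le D\rho_A(K)\quad\text{whenever }\lambda_{\max}(K)\le\kappa\lambda_{\min}(K). \tag{9}$$

Both $\tilde Z$ and the number $N$ of outputs may depend on $\kappa$.

**Theorem 8** *There are absolute constants $c_1,c_2>0$ with the following property. If the symmetric matrix $A$ has exactly $n\ge2$ positive eigenvalues and at least one negative eigenvalue then, for all $\kappa\ge\kappa_0(A)$,*

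$$D_A(\kappa)\ge c_1(\ln\ln\kappa)^2 .$$

*If $n=2$ and $A$ has exactly one negative eigenvalue, then also $D_A(\kappa)\le c_2(\ln\ln\kappa)^2$ for these $\kappa$.*

The second case includes four examples in three classes.

Both bounds use the same coordinates. Choose a subspace $E\subseteq\mathbb R^m$ spanned by orthogonal eigenvectors of $A$, two with positive eigenvalues and one with a negative eigenvalue. Scale the remaining positive eigenvectors $e_3,\dots,e_n$ so that they are $A$-orthonormal. The discriminant is a quadratic form of signature $(2,1)$, so we may identify $E$ with the polynomials $w(x)=\alpha x^2+\beta x+\gamma$ in such a way that

$$(w,Aw)=\beta^2-4\alpha\gamma .$$

For any matrix $W$ with $m$ rows we write $W[w]:=W^\top Aw$. Given $z=p+\mathrm ih$ with $h>0$, let $V_z$ have the columns

$$f_z:=x-p,\qquad g_z:=\frac{(x-p)^2-h^2}{2h},\qquad e_3,\dots,e_n .$$

The discriminant is invariant under translation of $x$, and a direct computation gives $V_z^\top AV_z=I$ and, for $w\in E$,

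$$V_z[w]=\Big(w'(p),\ \alpha h-\frac{w(p)}h,\ 0,\dots,0\Big),\qquad \|V_z[w]\|=\frac{|w(z)|}h. \tag{10}$$

The polynomials of degree two and discriminant one are

$$w_{a,b}(x):=\frac{(x-a)(x-b)}{b-a},\qquad a\ne b\ \text{ real}.$$

Note that $w_{b,a}=-w_{a,b}$.

We now prove the lower bound. The idea is to test (9) on kernel matrices arranged along a binary tree.

PROOF. *The test matrices.* Fix an integer $d\ge20$ and put $r=2^{-d}$. For a binary word $s$ of length $i\in\{1,\dots,d\}$, let

$$p_s=\sum_{l\le i}s_lr^{2l},\qquad h_s=r^{2i+1},$$

and write $V_s,f_s$ for $V_z,f_z$ at $z=p_s+\mathrm ih_s$. For $\sigma\in\{0,1\}^d$, let $\sigma|i$ be its prefix of length $i$ and $\sigma^j$ the word obtained by flipping its $j$-th bit. Put $w_{\sigma,j}:=w_{a,b}$ with $a=p_{\sigma^j}$ and $b=p_\sigma$, so that $|b-a|=r^{2j}$.

Call $(\sigma,j)$ *incident* to $s$ if $s=\sigma|i$ for some $i\ge j$. In that case $|p_s-b|\le2rh_s$ and $h_s\le r|b-a|$. Hence $w=w_{\sigma,j}$ satisfies

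$$|w'(p_s)-1|\le4r^2,\qquad |\alpha|h_s\le r,\qquad |w(p_s)|/h_s\le3r,$$

and (10) yields $\|V_s[w-f_s]\|^2\le17r^2$. With $\varepsilon:=\min_s\|V_s\|^{-2}$, define

$$P_s:=A\Big(f_sf_s^\top+48d\sum_{(\sigma,j)}(w_{\sigma,j}-f_s)(w_{\sigma,j}-f_s)^\top\Big)A+\varepsilon I,$$

$$P_{\sigma,j}:=Aw_{\sigma,j}w_{\sigma,j}^\top A+\frac{\varepsilon}{4d}I,$$

where the sum runs over the at most $d2^d$ pairs incident to $s$. Using $V_s\in Z_A$ for the first inequality below and (8) for the second, we get

$$\rho_A(P_s^{-1})\le1+816\,d^22^{-d}+1\le3,\qquad \rho_A(P_{\sigma,j}^{-1})\ge1. \tag{11}$$

Up to factors depending only on $A$, we have $\|w_{\sigma,j}\|\le2^{2d^2}$ and $1\le\|V_s\|\le2^{d(2d+1)}$. All the test matrices therefore have condition number at most $c_A2^{9d^2}$, for some constant $c_A$. Let $d$ be the largest integer for which this bound is at most $\kappa$. For large $\kappa$ we have $d\ge20$ and $\ln d\ge\frac13\ln\ln\kappa$. It remains to show that (9) forces $D$ to be at least an absolute multiple of $\ln^2d$. We may assume $D\le d$.

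*Consequences of convexity.* By (9) and (11), there are matrices $W_s\in\tilde Z$ with $\operatorname{tr}(W_s^\top P_sW_s)\le3D$. Thus, for every incident pair,

$$\|W_s[f_s]\|^2\le3D,\qquad \|W_s[w_{\sigma,j}]-W_s[f_s]\|\le\tfrac14,\qquad \varepsilon\|W_s\|^2\le3d. \tag{12}$$

Every convex combination $W$ of the $W_s$ lies in $\tilde Z$ and satisfies $\varepsilon\|W\|^2\le3d$. Applying (9) and (11) at $P_{\sigma,j}^{-1}$ gives $1\le\|W[w_{\sigma,j}]\|^2+\frac34$, that is,

$$\|W[w_{\sigma,j}]\|\ge\tfrac12. \tag{13}$$

*Summing over the tree.* Define the vectors

$$X_i(\sigma):=W_{\sigma|i}[f_{\sigma|i}],\qquad H_j(\sigma):=\sum_{i\ne j}\frac{X_i(\sigma)}{i-j}$$

in $\mathbb R^N$, where $i$ ranges over $1,\dots,d$. For $j<d$ put $L_j:=\sum_{i>j}1/(i-j)\ge\ln(d-j+1)$ and consider the convex combination

$$W=\frac1{2L_j}\sum_{i>j}\frac{W_{\sigma|i}+W_{\sigma^j|i}}{i-j}.$$

We have $w_{\sigma^j,j}=-w_{\sigma,j}$, and $X_i(\sigma^j)=X_i(\sigma)$ for $i<j$. So, by (12), the vector $W[w_{\sigma,j}]$ is within $\frac14$ of $(H_j(\sigma)-H_j(\sigma^j))/(2L_j)$. From (13) we conclude that

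$$\|H_j(\sigma)-H_j(\sigma^j)\|\ge L_j/2 .$$

If $\sigma$ is uniformly distributed then so is $\sigma^j$, and hence $\mathbb E\|H_j\|^2\ge L_j^2/16$.

Hilbert's inequality (Schur, 1911) states that $\sum_j\big(\sum_{i\ne j}x_i/(i-j)\big)^2\le\pi^2\sum_ix_i^2$ for all real $x_1,\dots,x_d$. Applying it in each of the $N$ coordinates, we obtain

$$\frac1{16}\sum_{k=2}^d\ln^2k\le\sum_j\mathbb E\|H_j\|^2\le\pi^2\sum_i\mathbb E\|X_i\|^2\le3\pi^2Dd .$$

The left side is at least an absolute multiple of $d\ln^2d$. This proves the lower bound. The upper bound is proved in Appendix A. □

The same obstruction applies to a bounded continuous loss.

**Corollary 9** *Let $A$ have exactly $n\ge2$ positive eigenvalues and at least one negative eigenvalue, let $\kappa\ge\kappa_0(A)$, and let $Q(V)=\max\{0,1-\nu(V)\}$. If a convex loss $\tilde Q$, with any number of outputs, satisfies $Q_\mu\le\tilde Q_\mu\le DQ_\mu$ on all positive definite matrices of condition number at most $\kappa$, then $D\ge c_1(\ln\ln\kappa)^2$.*

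PROOF. By lower semi-continuity, $t\tilde Q_\mu(tK)=\min_W\{t\tilde Q(W)+\mu\|W\|_K^2\}$ increases to $\mu\rho_{\tilde Z}(K)$ as $t\to\infty$. Here $\tilde Z=\{\tilde Q=0\}$ is closed and convex, and the limit is infinite if $\tilde Z$ is empty. In the same way, $tQ_\mu(tK)\to\mu\rho_A(K)$. Scaling preserves the condition number, so (9) holds. □

## 4. Discussion

We close by comparing these results with earlier ones and noting what they leave open.

### 4.1 Related Works

Lanckriet et al. (2004) proved that the criterion of the hinge loss is convex. Micchelli and Pontil (2005) treated all finite convex losses, and Argyriou, Micchelli and Pontil (2005) gave optimality conditions and a greedy algorithm. The sufficiency of (2) is a small extension of the usual joint convexity argument. To our knowledge, its necessity and the separations in Theorems 5 and 8 are new.

Convex formulations of kernel selection for Fisher's discriminant are due to Kim, Magnani and Boyd (2006) for two classes, and to Ye, Ji and Chen (2008) for several. The difference of scatter matrices used in Section 3 comes from the maximum margin criterion of Li, Jiang and Zhang (2006). The eigenvalue formula in Proposition 7 is a trace minimization principle of the kind established by Kovač-Striko and Veselić (1995).

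Jalali, Fazel and Xiao (2017) and Burke, Gao and Hoheisel (2019) optimize quadratic or matrix-fractional expressions over the matrix which defines the metric, and study the resulting function of the other variable. Here the order is reversed: $V$ is eliminated, and the question concerns the function of $K$.

Proposition 6 is a relative of the Bunt–Motzkin theorem, by which a closed subset of a Euclidean space with unique nearest points is convex (see Borwein and Lewis, 2000). In our setting the point is fixed and the metric varies. The proof of Theorem 2 borrows the device of doubling variables and penalizing from the theory of viscosity solutions (Crandall, Ishii and Lions, 1992). Theorem 8 was suggested by the work of Bourgain (1986) on embedding trees in Hilbert space. The use of Hilbert's inequality goes back to the analysis of triangular truncation by Kwapień and Pełczyński (1970). The inverse square root weights in the appendix are standard in both of these subjects.

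### 4.2 Extensions

Theorem 2 concerns the whole cone $\mathcal L_+(\mathbb R^m)$. On a smaller convex family of kernels, (2) remains sufficient but need not be necessary. Proposition 4 settles only the case of regression losses and Gaussian mixtures.

Theorem 5 excludes convex losses with one output, and we have not determined whether additional outputs help for that example. We also do not know the order of $D_A(\kappa)$ for larger signatures, where only the lower bound has been proved.

## 5. Conclusion

The exact hypothesis in the convexity theorem of Micchelli and Pontil is inequality (2). It adds nothing for the additive scalar losses of Corollary 3 or for hard constraints with one output. Beyond these cases it admits convex kernel learning problems which convex losses do not reproduce. For three-class discrimination on four examples, the best approximation by a convex constraint loses a factor of exact order $(\log\log\kappa)^2$, however many outputs it uses.

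## Appendix A

We prove the upper bound in Theorem 8.

PROOF. Since $A$ has rank three, we may write $A=M^\top A'M$ with $M$ a surjective $3\times m$ matrix. For a nonempty closed set $Z'$ of matrices with three rows, the criterion of $\{W:MW\in Z'\}$ at $K$ equals $\rho_{Z'}(MKM^\top)$. Passing from $K$ to $MKM^\top$ increases the condition number by at most a factor depending on $A$. We may therefore assume that $m=3$. Then $A$ is invertible, $E=\mathbb R^3$, and every linear map from $E$ to $\mathbb R^N$ has the form $w\mapsto W[w]$.

*Location of the minimizers.* Let $K$ have condition number at most $\kappa$, and let $V$ be a minimizer with $V^\top AV=I$. Its range is the $A$-orthogonal complement of a polynomial with negative discriminant, which we may write as $(x-p)^2+h^2$. This complement is spanned by $f_z$ and $g_z$. So, after an orthogonal change of outputs, $V=V_z$. Also

$$\|V_z\|^2\le\lambda_{\max}(K)\rho_A(K)\le\kappa\rho_A(I).$$

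The coefficients of $f_z$ and $g_z$ then show that $|p|$, $1/h$ and $|p^2-h^2|/h$ are $O(\kappa^{1/2})$, and thus $h=O(\kappa^{3/2})$, with constants depending on $A$. For large $\kappa$, the point $z$ therefore lies in

$$U:=\{p+\mathrm ih:-2^J\le p<2^J,\ 2^{-J}\le h<2^{J+1}\},\qquad J:=\lceil2\log_2\kappa\rceil .$$

We put $\Lambda:=1+\ln(2J+1)$.

*The construction.* Consider the half-open dyadic intervals $I\subseteq[-2^J,2^J)$ of length $2^{-j}$, where the *level* $j$ satisfies $|j|\le J$. The boxes $I\times[2^{-j},2^{1-j})$ partition $U$. Cut each box into $100$ congruent squares. Take orthonormal vectors $e_I$ indexed by the intervals and $e_S$ indexed by the squares. For $I$ of level $j$, with ancestor $I_l$ at level $l$ and $I_j=I$, set

$$k_I:=\sum_{l=-J}^j(j-l+1)^{-1/2}e_{I_l},$$

so that $\|k_I\|^2\le\Lambda$. If $z=p+\mathrm ih$ lies in a square $S$ of the box over $I$, define

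$$W_z[w]:=\Big(\frac{w(z)}h\,e_S,\ \ w'(p)\,k_I\Big).$$

The first component has complex coordinates, each regarded as two real ones. By (10),

$$\|W_z[w]\|^2\le2\Lambda\|V_z[w]\|^2. \tag{14}$$

We claim that there is an absolute constant $c$ such that each $w=w_{a,b}$ admits a vector $\xi=(\xi',\xi'')$ with

$$\|\xi\|^2\le c\Lambda,\qquad (W_z[w],\xi)\ge1\quad\text{for all }z\in U. \tag{15}$$

Let $j_0$ be the least integer with $j_0\ge-J$ and $2^{-j_0}\le|b-a|/8$. Call an interval $I$ of level $j$ *near* if $j\ge j_0$ and $\operatorname{dist}(I,\{a,b\})\le2^{-(j+j_0)/2}$.

*The second component.* For $\zeta\in\{a,b\}$ let

$$\xi_\zeta:=\sum_{l=j_0}^J(l-j_0+1)^{-1/2}\sum_{I}e_I,$$

where the inner sum runs over the at most four intervals of level $l$ within distance $2^{-l}$ of $\zeta$. Then $\|\xi_\zeta\|^2\le4\Lambda$. Put $\xi'':=4(\xi_b-\xi_a)$.

If $p\in I$ and $(k_I,\xi_b)\ne0$, then $|p-b|\le2\cdot2^{-j_0}\le|b-a|/4$, and so $w'(p)\ge\frac12$. Likewise, $(k_I,\xi_a)\ne0$ implies $w'(p)\le-\frac12$. Hence

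$$w'(p)(k_I,\xi'')\ge2(k_I,\xi_a+\xi_b)\ge0 .$$

If $I$ is near, every integer $l$ with $j_0\le l\le(j+j_0)/2$ contributes at least $1/(j-j_0+1)$ to $(k_I,\xi_a+\xi_b)$. There are at least $(j-j_0+1)/2$ such integers, so $w'(p)(k_I,\xi'')\ge1$.

*The first component.* On the squares over near intervals we set $\xi'_S=0$. In any other square $S$, of level $j$, fix a point $z_S$ and define $\overline{\xi'_S}:=4\cdot2^{-j}/w(z_S)$. For $z\in S$ we have $|z-z_S|\le2^{-j}/5$, while $|z_S-a|$ and $|z_S-b|$ are at least $2^{-j}$. Thus $w(z)/w(z_S)$ is a product of two numbers within $\frac15$ of one, and its real part is at least $\frac12$. Since $h\le2^{1-j}$, we get $\operatorname{Re}\big(\overline{\xi'_S}\,w(z)/h\big)\ge1$. This establishes the second part of (15).

For the first part, observe that for real $\zeta$ and $t\ge0$,

$$\sum_S\frac{4^{-j}}{|z_S-\zeta|^2}=O\Big(\frac1{1+t}\Big), \tag{16}$$

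where the sum runs over the squares of level $j$ whose interval is at distance at least $t2^{-j}$ from $\zeta$. Indeed, $|z_S-\zeta|^2\ge4^{-j}+\operatorname{dist}(I,\zeta)^2$.

For $j\ge j_0$ we use

$$\frac1{|w(z_S)|}\le\frac1{|z_S-a|}+\frac1{|z_S-b|}$$

and (16) with $t=2^{(j-j_0)/2}$. Level $j$ then contributes $O(2^{-(j-j_0)/2})$ to $\|\xi'\|^2$. For $-J\le j<j_0$, the minimality of $j_0$ gives $|b-a|<16\cdot2^{-j_0}$. We use $1/|w(z_S)|\le2^j|b-a|/|z_S-b|$ and (16) with $t=0$, and find a contribution $O(4^{j-j_0})$. Summing over the levels gives $\|\xi'\|^2=O(1)$, which proves (15).

*The convex set.* Let $\tilde Z$ be the closed convex hull of $\{\sqrt{c\Lambda}\,W_z:z\in U\}$. By (15), every $W\in\tilde Z$ satisfies $\|W[w_{a,b}]\|\ge1$ for all $a\ne b$. By homogeneity and continuity, $\|W[w]\|^2\ge(w,Aw)$ whenever the right side is positive, and hence for all $w$. Equivalently, $WW^\top\succeq A^{-1}$, so

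$$K^{-1/2}WW^\top K^{-1/2}\succeq(K^{1/2}AK^{1/2})^{-1}.$$

Evaluating both sides on the eigenvectors $u_1,u_2$ from the proof of Proposition 7 gives $\|W\|_K^2\ge1/\lambda_1+1/\lambda_2=\rho_A(K)$.

In the other direction, let $V_z$ with $z\in U$ be a minimizer at $K$. Writing $K^{-1}=\sum_l(Aw_l)(Aw_l)^\top$ and using (14), we obtain

$$\rho_{\tilde Z}(K)\le c\Lambda\sum_l\|W_z[w_l]\|^2\le2c\Lambda^2\rho_A(K).$$

Since $\Lambda=O(\ln\ln\kappa)$, the proof is complete. □
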